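\documentclass[onecolumn]{article}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\pa}{pa}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\notind}{\not\!\perp\!\!\!\!\perp}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proofsketch}{\par\noindent\textbf{Proof Sketch.}}{\hfill$\blacksquare$\par\medskip}

\title{A Short Proof of the Data-Driven Adjustment Rules\\ for Multiple Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a causal effect by adjustment requires a valid set of covariates. LaPlante, Triantafillou, and Perkovi\'c gave two rules, R1 Build and R1 Combine, that certify such a set for several treatments from conditional independence statements. Their proofs are two separate case analyses of intersecting paths. We derive both rules, at full strength, from one short argument: sets that block the back-door paths of the individual treatments can be pooled inside a common ancestral set. The argument needs no induction over treatments and never asks where two paths meet.
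\end{abstract}

\section{Introduction}
\label{sec:intro}

Adjusting for covariates can remove confounding from an observational study, but adjusting for the wrong ones can create it. When the causal graph is available, the valid choices are well understood. The \textit{back-door criterion} of Pearl \cite{pearl95} is a sufficient condition, which Maathuis and Colombo \cite{mc} generalized. The \textit{adjustment criterion} \cite{svr,ptkm} describes the valid sets exactly.

Entner, Hoyer, and Spirtes (EHS) \cite{ehs} showed that the graph is not always needed. For one treatment, a dependence and an independence involving an auxiliary covariate are enough to certify an adjustment set. Recent work carries this single-treatment rule to post-treatment covariates \cite{liu} and to cyclic models \cite{gv}. LaPlante, Triantafillou, and Perkovi\'c (LTP) \cite{ltp} carry it to several treatments. Their main result is a pair of rules, \textit{R1 Build} and \textit{R1 Combine} (their Theorems 5 and 7).

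The only proofs of these two rules that we know are those of LTP. For R1 Build, they run a downward induction over the treatments and examine the node where two paths first meet, in three cases for the base and four for the step. For R1 Combine, they route colliders to the outcome along longest directed paths and splice the routes together in a further case analysis. They also import the EHS rule, the generalized back-door theorem, and both directions of the adjustment criterion.

Our contribution is a single, shorter proof of both rules. The difficulty in either rule is that conditioning on more variables may open a collider. But the tests force every treatment to be an ancestor of the outcome, and minimality forces the same for the covariates of R1 Combine. A collider that is an ancestor of the outcome does no harm, because a path that reaches it could have gone on to the outcome anyway. We turn this into a pooling theorem, of which each rule is an instance. Only two published facts are used without proof, and LTP use both: d-separation implies independence, and an adjustment set for one treatment blocks its back-door paths. The second serves only to translate a hypothesis of R1 Combine.

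The closest earlier idea is due to Pearl and Paz \cite[Appendix B]{pp}, who show that a union of minimal separators of one fixed pair of nodes is again a separator. Our pooling theorem lets the pair vary with the treatment. Restricting a separator to an ancestral set is a known device \cite{tpp,zlt}, and minimal adjustment sets are known to consist of ancestors of the treatment or outcome \cite{tl}. We reach the adjustment formula by separating the outcome from the parents of the treatments, as Pearl \cite[Section 11.3.3]{pearl09} does for one treatment.

Section \ref{sec:prelims} fixes terminology. Section \ref{sec:existing} states two known lemmas, and Section \ref{sec:multiple} states the pooling theorem and the two rules. Section \ref{sec:discussion} comments on the scope of the argument. Complete proofs, including proofs of the known lemmas, are in the supplement.

\section{Preliminaries}
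\label{sec:prelims}

Our setting is that of LTP \cite{ltp}.

\textbf{Graphs and Ancestors.}
Throughout, $\D$ is a directed acyclic graph (DAG) on a finite set $\mb{V}$ of random variables, some of which may be unobserved. The ancestors $\An(\mb{S})$ and descendants $\De(\mb{S})$ of a set $\mb{S}$ include $\mb{S}$ itself. A set $\mb{A}$ is \textit{ancestral} if $\An(\mb{A})=\mb{A}$.

\textbf{Walks, Paths, and Colliders.}
A \textit{walk} is a sequence of nodes, each adjacent to the next, and a \textit{path} is a walk without repeats. An interior term of a walk is a \textit{collider} if both of its edges point into it, and a \textit{non-collider} otherwise. Thus different visits to one node may have different types. We write $p(U,V)$ for a subpath of $p$ and $\oplus$ for concatenation of walks. A path from $X$ is a \textit{back-door path} if its first edge points into $X$.

\textbf{D-separation.}
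A path with endpoints outside $\mb{S}$ is \textit{open} given $\mb{S}$ if its non-colliders avoid $\mb{S}$ and its colliders lie in $\An(\mb{S})$. If not, $\mb{S}$ \textit{blocks} it. Two sets are \textit{d-separated} given $\mb{S}$ when $\mb{S}$ blocks every path between them.

\textbf{Densities and Interventions.}
A positive density $f$ is \textit{compatible} with $\D$ if $f(\mb{v})=\prod_j f(v_j \mid \pa(v_j))$, where $\pa(v_j)$ lists the values of the parents of $V_j$. Under every compatible $f$, d-separation implies conditional independence \cite{ldll}. Deleting the factors of $\mb{X}$ from this product and fixing $\mb{X}=\mb{x}$ gives the \textit{interventional density} $f(\,\cdot \mid do(\mb{x}))$ of $\mb{V}\setminus\mb{X}$.

\textbf{Causal Models and Orderings.}
A \textit{causal model} supplies a DAG $\D$ and a compatible density that is \textit{faithful}, meaning that its conditional independencies ($\ind$) are exactly the d-separations of $\D$. A \textit{causal ordering} $\mb{S}_1<\dots<\mb{S}_m$ asserts that no node of a later set is an ancestor of a node of an earlier one. As in the proofs of LTP, a treatment \textit{has a causal effect} on $Y$ when $\D$ has a directed path from it to $Y$.

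\textbf{Adjustment Sets.}
A set $\mb{Z}$ disjoint from $\mb{X}\cup\{Y\}$ is an \textit{adjustment set} for $(\mb{X},Y)$ if every compatible $f$ satisfies
\[
f(y \mid do(\mb{x}))=\int f(y \mid \mb{x},\mb{z})\,f(\mb{z})\,\mathrm{d}\mb{z}.
\]
It is \textit{minimal} if none of its proper subsets has this property.

\section{Tools from Existing Work}
\label{sec:existing}

Neither lemma in this section is new. We prove both, so that no part of the argument is hidden in a citation.

\subsection{From Walks to Paths}

Joining two paths generally gives only a walk. The first lemma says that a walk is enough, and that its colliders need only be ancestors of the conditioning set \textit{or of an endpoint}. It is a form of the moralization criterion \cite{ldll}, and the rerouting in its proof is standard (see \cite[Section 3]{rs} and \cite[supplementary Lemma 1]{pena}).

\begin{lemma}
\label{lem:walk}
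{\normalfont(\textbf{Walks Suffice})}
Let $U$ and $V$ be distinct nodes outside a set $\mb{S}$ in a DAG. Suppose some walk from $U$ to $V$ stays inside $\An(\mb{S}\cup\{U,V\})$ and has no non-collider in $\mb{S}$. Then some path from $U$ to $V$ is open given $\mb{S}$.
\end{lemma}

\begin{proofsketch}
Among such walks with the fewest colliders, a shortest one is an open path. See Supp.~\ref{supp:existing}.
\end{proofsketch}

\subsection{The Single-Treatment Rule}

The second lemma is the graphical content of the rule of EHS \cite{ehs}. We keep their idea of joining two paths at the treatment.

\begin{lemma}
\label{lem:ehs}
{\normalfont(\textbf{One Treatment})}
In a causal model, let $W$, $X$, and $Y$ be distinct variables outside a set $\mb{T}$, where $\mb{T}\cup\{W\}$ contains no descendant of $X$. Suppose that
\[
W\notind Y \mid \mb{T} \qquad\text{and}\qquad W\ind Y \mid \mb{T}\cup\{X\}.
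\]
Then $X\in\An(Y)$, and $\mb{T}$ blocks every back-door path from $X$ to $Y$.
\end{lemma}

\begin{proofsketch}
An open path from $W$ to $Y$ must pass through $X$ as $\to X\to$. Continuing from $X$ along an open back-door path would connect $W$ to $Y$ given $\mb{T}\cup\{X\}$. See Supp.~\ref{supp:existing}.
\end{proofsketch}

\section{Multiple Treatments}
\label{sec:multiple}

We first state the pooling theorem, which involves neither faithfulness nor minimality. The two rules then correspond to two choices of an ancestral set.

\subsection{Pooling Blocking Sets}

\begin{theorem}
\label{thm:pool}
{\normalfont(\textbf{Pooling})}
Let $\mb{X}=\{X_1,\dots,X_k\}\subseteq\An(Y)\setminus\{Y\}$. For each $i$, let $\mb{S}_i\subseteq\mb{V}\setminus\{X_i,Y\}$ block every back-door path from $X_i$ to $Y$. Let $\mb{A}$ be an ancestral set with $Y\in\mb{A}\subseteq\An(\mb{S}_i\cup\{Y\})$ for all $i$. If
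\[
\mb{Z}:=\Big(\mb{A}\cap\bigcup_{i=1}^k\mb{S}_i\Big)\setminus\mb{X}
\]
contains no descendant of $\mb{X}$, then $\mb{Z}$ is an adjustment set for $(\mb{X},Y)$.
\end{theorem}

\begin{proofsketch}
A path from a parent of $X_i$ to $Y$ that is open given $\mb{X}\cup\mb{Z}$ stays inside $\mb{A}$. Lemma \ref{lem:walk} would turn it into a back-door path that is open given $\mb{S}_i$. So $Y$ is independent of the remaining parents of the treatments given $\mb{X}\cup\mb{Z}$, and the formula follows by integration. Details are in Supp.~\ref{supp:multiple}.
\end{proofsketch}

The choice $\mb{A}=\An(Y)$ is always allowed. The next example, a reduced form of Example 8 of LTP, shows why we intersect with $\mb{A}$.

\begin{example}[Role of the Ancestral Set]
Let $\D$ consist of the edges $X_1\to Y\gets X_2$ and the path
\[
X_2\gets U_1\to C_1\gets U_2\to C_2\gets U_3\to Y.
\]
Each $\mb{S}_i=\{C_i\}$ blocks all back-door paths from $X_i$ to $Y$, yet their union opens the displayed path. Neither $C_i$ is an ancestor of $Y$, so Theorem \ref{thm:pool} with $\mb{A}=\An(Y)$ discards both and returns the adjustment set $\emptyset$.
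\end{example}

\subsection{Recovering R1 Build}

In both rules, $\mb{X}=\{X_1,\dots,X_k\}$ with $k\ge1$, and $\mb{W}$, $\mb{X}$, $\{Y\}$ are disjoint sets of observed variables in a causal model. We abbreviate $\mb{X}_{<i}=\{X_1,\dots,X_{i-1}\}$.

\begin{theorem}
\label{thm:build}
{\normalfont(\textbf{R1 Build}; Theorem 5 of \cite{ltp})}
Assume the causal ordering $\mb{W}<X_1<\dots<X_k<Y$. Let $W_1,\dots,W_k\in\mb{W}$ and $\mb{Z}\subseteq\mb{W}\setminus\{W_1,\dots,W_k\}$ satisfy, for every $i$,
\[
W_i\notind Y \mid \mb{Z}\cup\mb{X}_{<i}
\qquad\text{and}\qquad
W_i\ind Y \mid \mb{Z}\cup\mb{X}_{<i}\cup\{X_i\}.
\]
Then every $X_i$ has a causal effect on $Y$, and $\mb{Z}$ is an adjustment set for $(\mb{X},Y)$.
\end{theorem}

\begin{proofsketch}
Pool the sets $\mb{Z}\cup\mb{X}_{<i}$ inside $\An(\mb{Z}\cup\{Y\})$. Supp.~\ref{supp:multiple} checks the hypotheses.
\end{proofsketch}

\subsection{Recovering R1 Combine}

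\begin{theorem}
\label{thm:combine}
{\normalfont(\textbf{R1 Combine}; Theorem 7 of \cite{ltp})}
Assume the causal ordering $\mb{W}<\mb{X}<Y$. For every $i$, let $W_i\in\mb{W}$ and $\mb{T}_i\subseteq(\mb{W}\setminus\{W_i\})\cup(\mb{X}\setminus\De(X_i))$ satisfy
\[
W_i\notind Y \mid \mb{T}_i
\qquad\text{and}\qquad
W_i\ind Y \mid \mb{T}_i\cup\{X_i\}.
\]
Then every $X_i$ has a causal effect on $Y$, and every $\mb{T}_i$ contains a minimal adjustment set $\mb{Z}_i$ for $(X_i,Y)$. For any choice of these minimal sets, $\big(\bigcup_{i=1}^k\mb{Z}_i\big)\setminus\mb{X}$ is an adjustment set for $(\mb{X},Y)$.
\end{theorem}

\begin{proofsketch}
Pool inside $\An(Y)$ twice. With one treatment, this shows that a minimal $\mb{Z}_i$ lies in $\An(Y)$. With all treatments, it gives the conclusion. Supp.~\ref{supp:multiple} checks the hypotheses.
\end{proofsketch}

\section{Discussion}
\label{sec:discussion}

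R1 Build and R1 Combine hold for the same reason: each enlarges a treatment's blocking set only by ancestors of the outcome. Once this is seen, each treatment can be handled on its own, and all cutting and rerouting of paths happens once, in Lemma \ref{lem:walk}.

The proof also shows what minimality is for. It is used only to place $\mb{Z}_i$ inside $\An(Y)$. So R1 Combine holds for any adjustment sets $\mb{Z}_i\subseteq\mb{T}_i\cap\An(Y)$, minimal or not, and no pruning is needed when all covariates are known causes of the outcome.

We have not revisited the tests that LTP give for finding minimal sets (their Lemma 8), on which the validity of the two rules does not depend. Theorem \ref{thm:pool} is graphical, so it does not by itself remove the incompleteness of the rules that LTP point out. Other ways of certifying its hypotheses from data would give further rules.

\clearpage
\appendix
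\centerline{\LARGE Supplement: Complete Proofs}

\section{Additional Background}
\label{supp:prelims}

\textbf{Following Arrows.}
Let $p$ be a path that is open given $\mb{S}$, and suppose an edge of $p$ points out of a node $N$. Follow $p$ from $N$ along that edge for as long as the arrows point forward. We stop at a collider or at an endpoint, so
\begin{equation}
\label{eq:arrow}
N \text{ is an ancestor of } \mb{S} \text{ or of the endpoint of } p \text{ on that side of } N.
\end{equation}
Every node of $p$ without an outgoing edge on $p$ is itself a collider or an endpoint. Hence
\begin{equation}
\label{eq:inside}
\text{every node of } p \text{ is an ancestor of } \mb{S} \text{ or of an endpoint of } p.
\end{equation}

\textbf{A Published Fact.}
The following is the single-treatment case of the necessity half of the adjustment criterion. We use it once, in the proof of Theorem \ref{thm:combine}.

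\begin{lemma}
\label{lem:necessity}
{\normalfont(\textbf{Adjustment Implies Blocking}; \cite{svr}, Theorem 5 of \cite{ptkm})}
For distinct nodes $X$ and $Y$ of a DAG, every adjustment set for $(X,Y)$ blocks every back-door path from $X$ to $Y$.
\end{lemma}

\section{Proofs for Section \ref{sec:existing}: The Two Lemmas}
\label{supp:existing}

\begin{proofof}{Lemma \ref{lem:walk} (Walks Suffice)}
Call a walk from $U$ to $V$ \textit{good} if it has the two stated properties. Among the good walks with the fewest colliders, let $\pi$ be a shortest one.

Suppose $\pi$ visits a node $N$ twice, and merge the two visits by deleting the loop between them. If the merged visit is a non-collider, then so was one of the original two, and $N\notin\mb{S}$. So the new walk is good. If the merged visit is a collider, it replaces a stretch $\to N\cdots N\gets$, which must have contained a collider. So the new walk has no more colliders than $\pi$. Since it is shorter, this is a contradiction, and $\pi$ is a path.

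Suppose a collider $C$ of $\pi$ is not in $\An(\mb{S})$. Then $C$ has a directed path to an endpoint, by symmetry $V$, and that path avoids $\mb{S}$. Appending it to $\pi(U,C)$ gives a good walk with fewer colliders, again a contradiction. Thus $\pi$ is open given $\mb{S}$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:ehs} (One Treatment)}
By the dependence, some path $p$ from $W$ to $Y$ is open given $\mb{T}$. By the independence and faithfulness, $\mb{T}\cup\{X\}$ blocks every path from $W$ to $Y$, so $X$ is a non-collider on $p$. Since $X\notin\An(\mb{T}\cup\{W\})$, statement \eqref{eq:arrow} shows that the edge at $X$ on the side of $W$ points into $X$. The edge on the side of $Y$ therefore points out of $X$, and \eqref{eq:arrow} gives $X\in\An(Y)$.

Suppose a back-door path $q$ from $X$ to $Y$ is open given $\mb{T}$. The walk $p(W,X)\oplus q$ visits $X$ only once, as a collider, so it has no non-collider in $\mb{T}\cup\{X\}$. By \eqref{eq:inside}, it stays inside $\An(\mb{T}\cup\{X,W,Y\})$. Lemma \ref{lem:walk} yields a path from $W$ to $Y$ that is open given $\mb{T}\cup\{X\}$, a contradiction.
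\end{proofof}

\section{Proofs for Section \ref{sec:multiple}: Pooling and the Two Rules}
\label{supp:multiple}

\begin{proofof}{Theorem \ref{thm:pool} (Pooling)}
Let $\mb{R}$ be the set of parents of treatments that lie outside $\mb{X}\cup\mb{Z}$. Since $\mb{X}\subseteq\An(Y)$, we have $Y\notin\mb{R}$, and $\mb{A}$ contains $\mb{X}\cup\mb{Z}\cup\mb{R}\cup\{Y\}$.

\smallskip
\textbf{STEP 1: $\mb{R}$ and $Y$ are d-separated given $\mb{X}\cup\mb{Z}$.}
Suppose a path $q$ from some $R\in\mb{R}$ to $Y$ is open given $\mb{X}\cup\mb{Z}$. Choose $i$ with $R\to X_i$, and consider the walk $\pi=(X_i\gets R)\oplus q$. By \eqref{eq:inside}, $\pi$ stays inside $\mb{A}$. Its non-colliders, $R$ included, thus lie in $\mb{A}\setminus(\mb{X}\cup\mb{Z})$. By the definition of $\mb{Z}$, they avoid $\mb{S}_i\cup\{X_i\}$.

In particular, $\pi$ uses no edge out of $X_i$. Delete all edges out of $X_i$ from $\D$. This does not change the set $\An(\mb{S}_i\cup\{X_i,Y\})\supseteq\mb{A}$, because a directed path can be stopped when it reaches $X_i$. So Lemma \ref{lem:walk} applies to $\pi$ in the smaller DAG, and gives a path from $X_i$ to $Y$ that is open there given $\mb{S}_i$. In $\D$, this is a back-door path that is still open given $\mb{S}_i$, contrary to hypothesis.

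\smallskip
\textbf{STEP 2: The adjustment formula.}
Let $f$ be any compatible density. The intervention $do(\mb{x})$ divides $f(\mb{v})$ by $g=\prod_i f(x_i\mid\pa(x_i))$, which is a function of $(\mb{x},\mb{z},\mb{r})$ alone. Integrating out the variables outside $\mb{X}\cup\mb{Z}\cup\mb{R}\cup\{Y\}$ and using Step 1, we get
\[
f(y,\mb{z},\mb{r}\mid do(\mb{x}))
=\frac{f(y,\mb{x},\mb{z},\mb{r})}{g}
=f(y\mid\mb{x},\mb{z})\,\frac{f(\mb{x},\mb{z},\mb{r})}{g}
=f(y\mid\mb{x},\mb{z})\,f(\mb{z},\mb{r}\mid do(\mb{x})).
\]
The set $\An(\mb{Z})$ contains no treatment, so its marginal density is the product of its own factors both before and after the intervention. Hence $f(\mb{z}\mid do(\mb{x}))=f(\mb{z})$. Integrating the display over $\mb{r}$ and then $\mb{z}$ gives the adjustment formula.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:build} (R1 Build)}
Put $\mb{S}_i=\mb{Z}\cup\mb{X}_{<i}$. By the ordering, $\mb{S}_i\cup\{W_i\}$ contains no descendant of $X_i$. So by Lemma \ref{lem:ehs}, $X_i\in\An(Y)$ and $\mb{S}_i$ blocks every back-door path from $X_i$ to $Y$. Apply Theorem \ref{thm:pool} with $\mb{A}=\An(\mb{Z}\cup\{Y\})$. The pooled set is $\mb{Z}$ itself, which contains no descendant of $\mb{X}$ because $\mb{Z}\subseteq\mb{W}$.
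\end{proofof}

\begin{proofof}{Theorem \ref{thm:combine} (R1 Combine)}
The set $\mb{T}_i\cup\{W_i\}$ contains no descendant of $X_i$. So by Lemma \ref{lem:ehs}, $X_i\in\An(Y)$ and $\mb{T}_i$ blocks every back-door path from $X_i$ to $Y$. Put $\mb{A}=\An(Y)$. By Theorem \ref{thm:pool} for the single treatment $X_i$, the set $\mb{A}\cap\mb{T}_i$ is an adjustment set for $(X_i,Y)$. Hence $\mb{T}_i$ contains a minimal one.

Let $\mb{Z}_i\subseteq\mb{T}_i$ be any minimal one. By Lemma \ref{lem:necessity}, it too blocks every back-door path from $X_i$ to $Y$. As before, $\mb{A}\cap\mb{Z}_i$ is then an adjustment set for $(X_i,Y)$, so $\mb{Z}_i\subseteq\mb{A}$ by minimality. Now apply Theorem \ref{thm:pool} to all treatments, with $\mb{S}_i=\mb{Z}_i$. The pooled set is $\big(\bigcup_i\mb{Z}_i\big)\setminus\mb{X}$, which lies in $\mb{W}$ and so contains no descendant of $\mb{X}$.
\end{proofof}

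\end{document}
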